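\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\EXP}{{\mathbf E}}
\newcommand{\PROB}{{\mathbf P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eop}{\hfill $\Box$ \medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE \bfseries Over-parametrized deep neural networks which fit the noise do not generalize well for continuous designs}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{Abstract}\\
Kohler and Krzy\.zak showed that an over-parametrized deep network with logistic activation, trained by gradient descent until it interpolates, has a worst-case $L_2$ error of at least $1/6$. Their bad distribution is discrete and changes with the sample size. Here it is shown that the same estimate fails for every fixed noisy distribution whose design has a square integrable density on the unit cube, and that interpolation is not needed for the failure. After any number of gradient steps, the $L_2$ error is asymptotically at least $1/(4d+8)$ times the amount by which the training error lies below the noise level. At interpolation it is at least $1/(d+6)$ times the noise level. For $d\geq3$ neither constant can be raised above $1/(d-2)$. For designs on a manifold, the dimension of the manifold takes the place of $d$.

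\section{Introduction}
\label{se1}

Deep neural networks are often trained until their error on the data is far below the level of the noise. We study what this costs in nonparametric regression with random design. Let $(X,Y)$, $(X_1,Y_1)$, \dots, $(X_n,Y_n)$ be independent and identically distributed with values in $[-1,1]^d\times\R$ and with $\EXP Y^2<\infty$. An estimate $m_n$ of the regression function $m(x)=\EXP\{Y|X=x\}$ is judged by its $L_2$ error
\[
\int|m_n(x)-m(x)|^2\,\PROB_X(dx)
\]
(cf.\ Gy\"orfi et al.\ (2002)). We call
\[
F^*=\EXP|Y-m(X)|^2
\]
the noise level. It is the limit of the training error of $m$ itself.

For over-parametrized networks, gradient descent can make the training error arbitrarily small, see, e.g., Du et al.\ (2019). With suitably restricted initial weights and training time, such networks are also good regression estimates. Drews and Kohler (2022) proved their universal consistency, and Kohler (2024) obtained nearly optimal rates of convergence.

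Our starting point is the negative result of Kohler and Krzy\.zak (2021). They consider a linear combination of polynomially many deep logistic networks, whose inner weights are initialized uniformly on $[-n^4,n^4]$. They show that gradient descent comes within $1/(n\log n)$ of the smallest possible training error, and they deduce that the worst-case expected $L_2$ error is at least $1/6$. The distribution in their proof is concentrated on $n$ points. So their result says nothing about a fixed distribution, about continuous designs, or about a network which has fitted only a part of the noise. Their argument uses only the training error, and no such argument can work for continuous designs, because there some interpolating estimates attain the optimal rate (Belkin, Rakhlin and Tsybakov (2019)).

For continuous designs, the closest results concern kernel methods and Sobolev norms. Rakhlin and Zhai (2019) proved that interpolation with the Laplace kernel is inconsistent in fixed odd dimension. Buchholz (2022) treated further Sobolev kernels, and Karhadkar et al.\ (2026) treated interpolants of nearly minimal norm in $W^{k,p}$. Haas et al.\ (2023) included estimates whose training error is only a fixed fraction below the noise level, and also neural tangent kernels of infinitely wide ReLU networks. These four papers assume a design density which is bounded away from zero and infinity. Their constants are not explicit, and Haas et al.\ remark that the methods do not readily give the dependence on $d$. Li, Zhang and Lin (2023) excluded polynomial rates for a class of kernel interpolants, and Lai et al.\ (2023) related wide univariate ReLU networks to linear interpolation. Starting from a nonrigorous approximation of the risk, Mallinar et al.\ (2022) predicted an $L_2$ error of order $F^*/d$ for interpolation with the Laplace kernel and with ReLU tangent kernels.

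In this paper we analyze the finite network of Kohler and Krzy\.zak itself, with all weights trained. If $X$ has a square integrable density, we show for an arbitrary number of gradient steps that
\[
\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\geq\frac{1}{4d+8}\Big(F^*-\frac1n\sum_{i=1}^n|m_n(X_i)-Y_i|^2\Big)-o_{\PROB}(1).
\]
Nothing is assumed about $m$ or the noise except $\EXP Y^2<\infty$. For a network trained to interpolation we obtain the lower bound $F^*/(d+6)$, and we prove that this constant is optimal up to a factor $1+O(1/d)$. The constants do not depend on the depth, the width or the density.

The proof shows that the trained network is nearly linear in the responses, and that the coefficients of the neighbours of a point converge to explicit functionals of a Poisson process. Adding points to a Poisson process has the same effect as shrinking it, and a comparison of these two operations gives the constants. Several tools are taken from elsewhere. The linearization of gradient descent follows Jacot, Gabriel and Hongler (2018), Du et al.\ (2019) and Chizat, Oyallon and Bach (2019). Integral representations by step functions go back to Ito (1991) and Barron (1993). Bump functions at the nearest neighbour scale were used by Rakhlin and Zhai (2019). Our limit coefficients are intrinsic kriging weights in the sense of Matheron (1973). Lemma \ref{le6} adapts the pivotal point and threshold arguments of Russo (1981) and Bollob\'as and Thomason (1987).

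We write $\|\cdot\|$ for the Euclidean norm, the $\ell_2$ norm and the corresponding operator norm, and $\|\cdot\|_\infty$ for the maximum norm. We set $u_+=\max\{u,0\}$. The smooth functions on $\Rd$ with compact support form the space $C_c^\infty$. The letter $C$ denotes positive constants which do not depend on $n$ and may change from line to line, and $o_{\PROB}(1)$ denotes terms which tend to zero in probability.

Section \ref{se2} defines the estimate, Section \ref{se3} states the results, and Section \ref{se4} contains the proofs.

\section{The over-parametrized neural network estimate}
\label{se2}

Fix $L\geq2$ and $k_0\geq1$, and let $\sigma(u)=1/(1+e^{-u})$. The network combines $k_n$ subnetworks of depth $L$ and width $k_0$:
\[
f_\bc(x)=c_0^{(L)}+\sum_{k=1}^{k_n}c_k^{(L)}f_{k,1}^{(L)}(x),
\]
where for $r=2,\dots,L$
\[
f_{k,i}^{(r)}(x)=\sigma\Big(\sum_{j=1}^{k_0}c_{k,i,j}^{(r-1)}f_{k,j}^{(r-1)}(x)+c_{k,i,0}^{(r-1)}\Big),\qquad
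f_{k,i}^{(1)}(x)=\sigma\Big(\sum_{j=1}^{d}c_{k,i,j}^{(0)}x^{(j)}+c_{k,i,0}^{(0)}\Big).
\]
Let $\nu=\nu_n\geq n$. In the initial weight vector $\bc^{(0)}$ the outer weights $c_k^{(L)}$ are zero. The inner weights are uniform on $[-\nu^4,\nu^4]$, independently of each other and of the data. All weights are updated by
\[
\bc^{(t+1)}=\bc^{(t)}-\lambda_n(\nabla F_n)(\bc^{(t)}),\qquad F_n(\bc)=\frac1n\sum_{i=1}^n|f_\bc(X_i)-Y_i|^2 .
\]
The estimate is $m_n=f_{\bc^{(t_n)}}$, where $(t_n)$ is an arbitrary deterministic sequence in $\N$. Throughout we assume for large $n$
\begin{equation}
\label{par}
k_n\geq\nu^{8L+12}\quad\mbox{and}\quad 0<\lambda_n\leq\frac{1}{4k_n}.
\end{equation}
We set $\delta_n=(\nu+1)^{-3}$, and we call a set \emph{separated} if any two different points in it have distance at least $\delta_n$ in the maximum norm. The estimate of Kohler and Krzy\.zak (2021) is a special case with $\nu=n$, see Corollary \ref{co1}.

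We will compare the network with a linear estimate. Let $\Phi(x)=(1,f_{1,1}^{(L)}(x),\dots,f_{k_n,1}^{(L)}(x))$, computed with the weights $\bc^{(0)}$. Set $\hat K(x,y)=\Phi(x)\cdot\Phi(y)/k_n$, $\bK=(\hat K(X_i,X_j))_{i,j}$, $\bk(x)=(\hat K(X_i,x))_i$ and
\begin{equation}
\label{weights}
w^{(t)}(x)=\frac{2\lambda_nk_n}{n}\sum_{r=0}^{t-1}\Big(I-\frac{2\lambda_nk_n}{n}\bK\Big)^r\bk(x)\in\R^n .
\end{equation}
By (\ref{par}), the eigenvalues of $(2\lambda_nk_n/n)\bK$ lie in $[0,1]$.

\section{Main results}
\label{se3}

The first theorem describes the training error, and also the values of the network away from the data.

\begin{theorem}
\label{th1}
Let $n$ be sufficiently large. Fix data such that $\{X_1,\dots,X_n\}\subset[-1,1]^d$ is separated and $\max_i|Y_i|\leq n^2$. With probability at least $1-1/n$ with respect to $\bc^{(0)}$, we have for all $t\in\N$
\begin{equation}
\label{th1a}
F_n(\bc^{(t)})\leq\min_{g:\Rd\to\R}\frac1n\sum_{i=1}^n|g(X_i)-Y_i|^2+n^4\exp\Big(-\frac{\lambda_nk_nt}{C\nu^5}\Big)
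\end{equation}
and
\begin{equation}
\label{th1b}
\sup_{x\in[-1,1]^d}\Big|f_{\bc^{(t)}}(x)-\sum_{i=1}^nw_i^{(t)}(x)Y_i\Big|\leq\frac1n .
\end{equation}
Here $C$ and the required size of $n$ depend only on $d$, $L$ and $k_0$.
\end{theorem}

\noindent
\textbf{Remark 1.} For $\nu=n$, inequality (\ref{th1a}) contains Theorem 1 of Kohler and Krzy\.zak (2021). Their condition $k_0\geq2d$ is not needed, and the exponent in the number of subnetworks no longer depends on $d$ or $k_0$.
\medskip

Let $s\in\{1,\dots,d\}$. We call $x$ an \emph{$s$-regular point} of $\PROB_X$ if there are a linear subspace $T_x$ of dimension $s$ and a number $p_x>0$ such that
\[
\lim_{h\downarrow0}\frac{1}{h^s}\int f\Big(\frac{y-x}{h}\Big)\PROB_X(dy)=p_x\int_{T_x}f(z)\,dz
\]
for all continuous $f$ with compact support. The design has \emph{dimension $s$} if $\PROB_X$-almost every point is $s$-regular. By Lebesgue's differentiation theorem, any design with a density has dimension $d$, and any design with a density on an $s$-dimensional $C^1$ submanifold has dimension $s$. Set
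\[
\gamma_1=\frac23\qquad\mbox{and}\qquad\gamma_s=\frac1{s+6}\quad(s\geq2).
\]
The next theorem is our main result.

\begin{theorem}
\label{th2}
Assume that $\EXP Y^2<\infty$, that the design has dimension $s$, and that
\begin{equation}
\label{sep}
\PROB\big\{\{X_1,\dots,X_n\}\mbox{ is separated}\big\}\to1 .
\end{equation}
\textbf{a)} For every sequence $(t_n)$,
\[
\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\geq\frac{F^*-F_n(\bc^{(t_n)})}{4s+8}-o_{\PROB}(1).
\]
\textbf{b)} If $\lambda_nk_nt_n/n^{1+1/s}\to\infty$, then
\[
\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\geq\gamma_sF^*-o_{\PROB}(1).
\]
\end{theorem}

\noindent
\textbf{Remark 2.} For $\nu=n$, the event in (\ref{sep}) is the separation condition of Kohler and Krzy\.zak. By the union bound, (\ref{sep}) holds for every $\nu\geq n$ if $\PROB\{\|X_1-X_2\|_\infty<r\}=o(r^{2/3})$ as $r\downarrow0$. This covers bounded densities on compact submanifolds. It also covers every density $g\in L_2(\Rd)$, since then the probability is at most $(2r)^d\int g^2$. For any other design of dimension $s$, (\ref{sep}) holds as soon as $\nu_n$ grows fast enough.

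\begin{corollary}
\label{co1}
Let $m_n$ be the estimate in Theorem 1 of Kohler and Krzy\.zak (2021). That is, let $k_0\geq2d$, $\nu=n$, $q=(L-2)(k_0^2+k_0)+k_0(d+2)$ and
\[
k_n=n^{5q+7},\qquad\lambda_n=n^{-8q-16L-15},\qquad t_n=2n^{8q+16L+17}.
\]
If $\EXP Y^2<\infty$ and $X$ has a square integrable density on $[0,1]^d$, then
\[
\liminf_{n\to\infty}\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\geq\gamma_dF^* .
\]
Furthermore, for every $d$ there is one fixed distribution with $X\in[0,1]^d$, $Y\in\{-1,1\}$ and $m=0$ for which the left-hand side is at least $2/3$.
\end{corollary}

\noindent
\textbf{Proof.} We have $5q+7\geq30L-23\geq8L+12$, $\lambda_nk_n\leq n^{-8}$ and $\lambda_nt_n=2n^2$. So (\ref{par}) holds, and Theorem \ref{th2} b) applies by Remark 2. The $L_2$ error is nonnegative, so the bound passes to its expectation. For the last assertion, let $X$ be uniform on an edge of the cube and let $Y$ be an independent random sign. \eop

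Thus the worst-case bound $1/6$ of Kohler and Krzy\.zak rises to $2/3$, and it holds for a distribution which does not depend on $n$. The last theorem shows that the dependence on the dimension in Theorem \ref{th2} is correct.

\begin{theorem}
\label{th3}
Let $3\leq s\leq d$, let $X$ be uniform on $[0,1/d]^s\times\{0\}^{d-s}$, and let $Y$ be an independent uniform random sign. Then there are events $E_n$ with $\PROB(E_n)\to1$ and
\[
\liminf_{n\to\infty}\EXP\Big\{1_{E_n}\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\Big\}\leq\frac1{s-2}.
\]
\end{theorem}

\noindent
\textbf{Remark 3.} Here $F^*=1$, and the training error tends to zero in probability if $\lambda_nk_nt_n\geq\nu^6$. Hence for $s\geq3$ neither constant in Theorem \ref{th2} can be replaced by a number above $1/(s-2)$. In particular, the best constant in part b) lies between $1/(s+6)$ and $1/(s-2)$. We do not claim an upper bound for general distributions.

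\section{Proofs}
\label{se4}

\subsection{Proof of Theorem \ref{th1}}

We begin with a single random subnetwork. Let $\theta$ be a weight vector for it with independent components which are uniform on $[-1,1]$. Let $\phi_A(x)$ be the output of the subnetwork with weights $A\theta$. Let $\phi_\infty(x)$ be its output with weights $\theta$ when $\sigma$ is replaced by $1_{(0,\infty)}$.

Write $(\alpha_j,\beta_j)\in[-1,1]^d\times[-1,1]$ for the part of $\theta$ which belongs to neuron $j$ of the first layer, and set $I_j(x)=1_{\{\alpha_j\cdot x+\beta_j>0\}}$. Given the weights of the higher layers, $\phi_\infty(x)$ is a function of $I_1(x),\dots,I_{k_0}(x)$. Let $D_j(x)\in\{-1,0,1\}$ be the change of this function when its $j$-th argument is switched from $0$ to $1$. The functions $D_j$ and $\phi_\infty-D_jI_j$ do not involve $(\alpha_j,\beta_j)$. By symmetry, $I_1(x),\dots,I_{k_0}(x)$ are independent fair bits, so
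\[
\zeta=2^{-d-1}\sum_{j=1}^{k_0}\EXP D_j(x)^2
\]
does not depend on $x$. We have $\zeta>0$, because with positive probability the first neuron of each higher layer copies the first neuron of the previous layer.

Fix $x\in[-1,1]^d$. The set $\Omega_x=\{\alpha\in[-1,1]^d:|\alpha\cdot x|\leq1\}$ is the unit ball of a norm $N_x$, and $d^{-1/2}\|\xi\|\leq N_x(\xi)\leq d^{1/2}\|\xi\|$. Set $S(\xi)=2/((d+1)N_x(\xi)^{d+1})$. The substitution $\xi=\eta\alpha$ gives
\begin{equation}
\label{polar}
\int_{\Omega_x}\int_\R F(\eta\alpha)\,\eta^{-2}\,d\eta\,d\alpha=\int_{\Rd}F(\xi)S(\xi)\,d\xi
\end{equation}
whenever $F\geq0$ or $FS$ is integrable.

A \emph{contrast} is a finitely supported family $v=(v_z)_{z\in\Rd}$ of real numbers with sum zero. We write $\langle v,f\rangle=\sum_zv_zf(z)$ and
\begin{equation}
\label{defQ}
Q(v)=\zeta\int_{\Omega_x}\int_\R\Big(\sum_zv_z1_{\{\alpha\cdot z>u\}}\Big)^2du\,d\alpha=\frac{\zeta}{2\pi}\int\Big|\sum_zv_ze^{i\xi\cdot z}\Big|^2S(\xi)\,d\xi .
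\end{equation}
The second equality follows from Plancherel's theorem in $u$ and (\ref{polar}). Let $H$ be the space of real functions of the form
\[
f(z)=f(0)+\int\hat f(\xi)(e^{i\xi\cdot z}-1)\,d\xi\quad\mbox{with}\quad|f|_x^2=\frac{2\pi}{\zeta}\int\frac{|\hat f(\xi)|^2}{S(\xi)}\,d\xi<\infty .
\]
Modulo constants, $H$ is a Hilbert space, with inner product $(\cdot,\cdot)_x$. The Sobolev space $W^{(d+1)/2,2}(\Rd)$ is continuously embedded in it. The seminorm is translation invariant and satisfies
\begin{equation}
\label{scale}
|f(\cdot/r)|_x^2=|f|_x^2/r\qquad(r>0).
\end{equation}
By (\ref{defQ}), the functional $\langle v,\cdot\rangle$ of a contrast has squared norm $Q(v)$. In particular,
\begin{equation}
\label{hoelder}
|f(y)-f(z)|^2\leq C\|y-z\|\,|f|_x^2 .
\end{equation}
It follows that a pointwise convergent sequence with bounded seminorms has its limit in $H$ and converges weakly to it.

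\begin{lemma}
\label{le1}
\textbf{a)} If $f_1,\dots,f_J\in C_c^\infty$ have disjoint supports, then $|\sum_jf_j|_x^2\leq C\sum_j|f_j|_x^2$, where $C$ does not depend on $J$.

\noindent
\textbf{b)} Let $\Pi\subset\Rd$ be locally finite, and let $f\in H$ be square summable on $\Pi$. Then there are $f_j\in C_c^\infty$ with $|f_j-f|_x\to0$ and $f_j\to f$ in $\ell_2(\Pi)$. If $f$ vanishes at all but finitely many points of $\Pi$, we can achieve $f_j=f$ on $\Pi$.
\end{lemma}

\noindent
\textbf{Proof.} \textbf{a)} For odd $d$, $|f|_x^2$ is comparable with $\int\|\nabla^{(d+1)/2}f\|^2$. For even $d$ it is comparable with
\[
\iint\|\nabla^{d/2}f(y)-\nabla^{d/2}f(z)\|^2\,\|y-z\|^{-d-1}\,dy\,dz .
\]
In both cases at most two of the $f_j$ contribute to the integrand at any point.

\textbf{b)} Let $\chi\in C_c^\infty$ take values in $[0,1]$ and equal one near the origin. Split $\hat f$ at $\|\xi\|=1$. This writes $f-f(0)$ as the sum of a function with Sobolev norm at most $C|f|_x$ and a smooth function whose derivatives of each fixed order are bounded by $C|f|_x$ on the support of $\chi$. Hence $\chi\cdot(f-f(0))$ has Sobolev norm at most $C|f|_x$. With $\chi_r=\chi(\cdot/r)$, (\ref{scale}) gives
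\[
|\chi_r\cdot(f-f(0))|_x\leq C|f|_x\qquad\mbox{and}\qquad|\chi_r|_x\to0\quad(r\to\infty).
\]
So $\chi_rf\to f$ weakly in $H$, and also in $\ell_2(\Pi)$. By Mazur's lemma, convex combinations with arbitrarily large $r$ converge to $f$ in the seminorm. They are compactly supported Sobolev functions, so their mollifications converge to them uniformly and in the seminorm. Mollification changes only finitely many values on $\Pi$, and we restore these with small multiples of fixed bump functions. \eop

The next lemma shows that $Q$ and $H$ describe the subnetwork near $x$. The depth and the width enter only through $\zeta$.

\begin{lemma}
\label{le2}
Let $A\leq\infty$ be sufficiently large, set $\kappa=3A^{-1}\log A$ (with $\kappa=0$ for $A=\infty$), and let $x,y\in[-1,1]^d$.

\noindent
\textbf{a)} $\EXP|\phi_A(y)-\phi_\infty(y)|\leq C\kappa$ and $\EXP|\phi_\infty(y)-\phi_\infty(x)|\leq C\|y-x\|$.

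\noindent
\textbf{b)} Let $v$ be a contrast, and let $h\to0$ and $\kappa/h\to0$. If points $y_z\in[-1,1]^d$ satisfy $(y_z-x)/h\to z$ for all $z$ in the support of $v$, then $h^{-1}\EXP(\sum_zv_z\phi_A(y_z))^2\to Q(v)$.

\noindent
\textbf{c)} For $f\in C_c^\infty$ and $h\in(0,1]$ there is a function $g=g_{f,x,h}$ of $\theta$ such that $h\,\EXP g^2\leq C$ and, for all $y\in[-1,1]^d$,
\begin{equation}
\label{test}
\Big|\EXP\{g\,\phi_A(y)\}-f\Big(\frac{y-x}h\Big)\Big|\leq C\|y-x\|\,\Big|f\Big(\frac{y-x}h\Big)\Big|+\frac{C\kappa}{\max\{h,\|y-x\|\}} .
\end{equation}
Here $C$ depends on $f$, but not on $x$, $y$, $h$ or $A$. As $h\to0$, we have $h\,\EXP g^2\to|f|_x^2$, and $h\,\EXP\{g_{f,x,h}\,g_{\tilde f,x',h}\}\to0$ for $\tilde f\in C_c^\infty$ and $x'\neq x$.
\end{lemma}

\noindent
\textbf{Proof.} \textbf{a)} Let $E$ be the event that, with the weights $\theta$, some neuron in the layers $2,\dots,L$ has an argument in $(-\kappa,\kappa)$ for some input from $\{0,1\}^{k_0}$. This event is independent of the first layer, and $\PROB(E)\leq C\kappa$ because the biases are uniform. For large finite $A$ we have $k_0A^{-2}\leq\kappa/3$ and $\sigma(-2A\kappa/3)\leq A^{-2}$. So induction over the layers gives
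\begin{equation}
\label{sat}
|\phi_A(y)-\phi_\infty(y)|\leq A^{-2}+1_E+\sum_j1_{\{|\alpha_j\cdot y+\beta_j|<\kappa\}} .
\end{equation}
This proves the first bound. The second one follows from $\PROB\{I_j(x)\neq I_j(y)\}\leq C\|x-y\|$.

\textbf{b)} By a) we may take $A=\infty$. The probability that two of the $I_j$ are nonconstant on the set consisting of $x$ and the $y_z$ is $O(h^2)$. Outside this event,
\[
\Big(\sum_zv_z\phi_\infty(y_z)\Big)^2=\sum_jD_j(x)^2\Big(\sum_zv_zI_j(y_z)\Big)^2 .
\]
The two factors in each summand are independent. Substitute $\beta_j=-\alpha_j\cdot x-hu$, so that $I_j(y_z)=1_{\{\alpha_j\cdot(y_z-x)/h>u\}}$. In the limit, the restriction $|\beta_j|\leq1$ becomes $\alpha_j\in\Omega_x$. Dominated convergence yields the assertion.

\textbf{c)} In the \emph{first step of the proof} we represent $f$ by step functions. For $\alpha\in\Omega_x\setminus\{0\}$ set
\[
G(\alpha,u)=\int\frac{\hat f(\eta\alpha)}{S(\eta\alpha)}\,\frac i\eta\,e^{i\eta u}\,d\eta
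=\frac{d+1}2N_x(\alpha)^{d+1}\int\hat f(\eta\alpha)\,i\eta|\eta|^{d-1}e^{i\eta u}\,d\eta .
\]
This is a real function. It is the derivative in $u$ of $\int(\hat f/S)(\eta\alpha)\eta^{-2}e^{i\eta u}d\eta$, which vanishes as $u\to\pm\infty$. We have $G(\alpha,u)=G(\alpha/\|\alpha\|,u/\|\alpha\|)$, where the right-hand side is defined by the same formula. For unit vectors $\omega$, the function $\eta\mapsto\hat f(\eta\omega)\eta|\eta|^{d-1}$ and its second derivative have bounded $L_1$ norms. Hence $|G(\alpha,u)|\leq C/(1+u^2)$. By (\ref{polar}) and Plancherel's theorem, the integrals over $\Omega_x\times\R$ satisfy
\[
\int G=0,\qquad\int G(\alpha,u)1_{\{\alpha\cdot z>u\}}\,du\,d\alpha=f(z),\qquad\int G^2=\zeta|f|_x^2 .
\]

In the \emph{second step} we move this representation to the support of the initial weights. On $\Omega_x\times\R$ consider the signed density $G_h(\alpha,\beta)=h^{-1}G(\alpha,-(\alpha\cdot x+\beta)/h)$. Its absolute value is at most a constant times
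\[
e_{x,h}(\alpha,\beta)=\frac{h}{h^2+(\alpha\cdot x+\beta)^2}.
\]
Keep its mass on $|\beta|\leq1$. Move its mass on $1<|\beta|\leq2d$ by the map $(\alpha,\beta)\mapsto(\alpha,\beta)/(2d)$. Its masses on $\beta>2d$ and on $\beta<-2d$ are $O(h)$. Spread them uniformly over the parts of $[-1,1]^{d+1}$ where $\beta>\sum_l|\alpha^{(l)}|$ and $\beta<-\sum_l|\alpha^{(l)}|$, respectively. None of these operations changes $1_{\{\alpha\cdot y+\beta>0\}}$ for $y\in[-1,1]^d$. Also $h\int_{|\beta|>1}G_h^2\to0$ by dominated convergence. So we obtain a signed density $\tilde G$ on $[-1,1]^{d+1}$ with
\[
|\tilde G|\leq Ce_{x,h},\quad\int\tilde G=0,\quad\int\tilde G\,1_{\{\alpha\cdot y+\beta>0\}}=f\Big(\frac{y-x}h\Big),\quad h\int\tilde G^2\to\zeta|f|_x^2 .
\]

In the \emph{third step} we set $g=\zeta^{-1}\sum_j\tilde G(\alpha_j,\beta_j)D_j(x)$. We have $e_{x,h}\leq1/h$ and $\EXP e_{x,h}(\alpha_j,\beta_j)\leq C$. So the mixed terms in $\EXP g^2$ are bounded, and $\EXP g^2=\zeta^{-1}\int\tilde G^2+O(1)$. This gives both assertions on $\EXP g^2$. Integrating the $j$-th summand first over $(\alpha_j,\beta_j)$, we get
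\[
\EXP\{g\,\phi_\infty(y)\}=f\Big(\frac{y-x}h\Big)\frac{\sum_j\EXP\{D_j(x)D_j(y)\}}{\sum_j\EXP D_j(x)^2}
=f\Big(\frac{y-x}h\Big)\big(1+O(\|y-x\|)\big).
\]
For every function $\psi\geq0$ on $\R$,
\begin{equation}
\label{env}
\EXP\{e_{x,h}(\alpha_j,\beta_j)\,\psi(\alpha_j\cdot y+\beta_j)\}\leq\frac{C\int\psi}{\max\{h,\|y-x\|\}} .
\end{equation}
To see this, replace the variable $\beta_j$ by $\alpha_j\cdot y+\beta_j$. Then either use $e_{x,h}\leq1/h$, or integrate over the coordinate of $\alpha_j$ in which $y-x$ is largest in absolute value. Now (\ref{sat}), (\ref{env}) and independence bound $\EXP\{|g|\,|\phi_A(y)-\phi_\infty(y)|\}$ by the last term of (\ref{test}). Finally, (\ref{env}) with $y=x'$ and $\psi(u)=h/(h^2+u^2)$ shows that $\EXP|g_{f,x,h}\,g_{\tilde f,x',h}|$ stays bounded as $h\to0$. \eop

\begin{lemma}
\label{le3}
Let $n$ be sufficiently large, $N\leq n$ and $\delta\in[\delta_n,1]$. Let $x_0,\dots,x_N\in[-1,1]^d$ have pairwise distances at least $\delta$ in the maximum norm. Then for $A\in\{\nu^4,\infty\}$ and all $v\in\R^{N+1}$
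\begin{equation}
\label{eig}
\EXP\Big(\sum_lv_l\phi_A(x_l)\Big)^2\geq\frac{\delta}{C}\|v\|_\infty^2 .
\end{equation}
For $A=\nu^4$ we have with probability at least $1-1/n$
\begin{equation}
\label{entries}
\max_{j,l}\big|\hat K(x_j,x_l)-\EXP\{\phi_A(x_j)\phi_A(x_l)\}\big|\leq2\nu^{-6}.
\end{equation}
On this event, for all $v$, $\sum_{j,l}v_jv_l\hat K(x_j,x_l)$ equals the left-hand side of (\ref{eig}) up to a factor in $[1-C/n,1+C/n]$.
\end{lemma}

\noindent
\textbf{Proof.} Choose $j$ with $|v_j|=\|v\|_\infty$. Apply Lemma \ref{le2} c) with $x=x_j$, $h=\delta$ and a fixed $f$ which has support in $(-1,1)^d$ and satisfies $f(0)=1$. By a comparison of volumes, the $l$-th nearest neighbour of $x_j$ has distance at least $\delta l^{1/d}/C$ from it. So the errors in (\ref{test}) at $x_0,\dots,x_N$ add up to at most
\[
\frac{C\kappa}{\delta}\sum_{l=1}^{n+1}l^{-1/d}\leq C\nu^{-1/d}(\log\nu)^2\leq\frac12 .
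\]
Hence $|\EXP\{g\sum_lv_l\phi_A(x_l)\}|\geq\|v\|_\infty/2$, and the Cauchy--Schwarz inequality gives (\ref{eig}).

The constant feature contributes $1/k_n\leq\nu^{-6}$ to $\hat K$. By Chebyshev's inequality, (\ref{entries}) therefore fails with probability at most $(n+1)^2\nu^{12}/k_n\leq1/n$. If it holds, the two quadratic forms differ by at most $C\nu^{-4}\|v\|_\infty^2$, and the last assertion follows from (\ref{eig}). \eop

\noindent
\textbf{Proof of Theorem \ref{th1}.} Write $k=k_n$ and $\eta=2\lambda_n/n$. We work on the event (\ref{entries}) for the distinct design points. Let $V$ be the space of all $u\in\R^n$ with $u_i=u_j$ whenever $X_i=X_j$. Let $\bar Y$ be the projection of $(Y_i)_i$ onto $V$, and set $e_t=(f_{\bc^{(t)}}(X_i))_i-\bar Y$. Then $F_n(\bc^{(t)})$ exceeds the minimum in (\ref{th1a}) by $\|e_t\|^2/n$, and $\|e_0\|\leq n^{5/2}$. Let $J_t$ be the Jacobian of $\bc\mapsto(f_\bc(X_i))_i$ at $\bc^{(t)}$. Its columns lie in $V$, so
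\[
\bc^{(t+1)}=\bc^{(t)}-\eta J_t^Te_t .
\]
Since the outer weights start at zero, $J_0J_0^T=k\bK$ and $\|J_0\|\leq\sqrt{2nk}$. By Lemma \ref{le3}, the eigenvalues of $k\bK$ on $V$ are at least $\mu=k/(C\nu^4)$. They are at most $1/\eta$.

In the \emph{first step of the proof} we show (\ref{th1a}). As long as its weights are bounded by $\nu^4+1$, the gradient of a subnetwork with respect to its weights has norm at most $B=C\nu^{4L-4}$ by the chain rule. So $\|\bc-\bc^{(0)}\|\leq r\leq1$ implies
\begin{equation}
\label{jac}
\|\nabla_\bc f_\bc(x)-(\Phi(x),0)\|\leq Br\qquad(x\in[-1,1]^d),
\end{equation}
where the outer weights are listed first. Set
\[
r=\frac{4\sqrt{2nk}\,\|e_0\|}{\mu}\leq\frac{C\nu^7}{\sqrt k}\qquad\mbox{and}\qquad\Delta=3n\sqrt{2k}\,Br\leq C\nu^8B .
\]
By (\ref{par}), we have $r\leq1$, $Br\leq1$ and $\Delta\leq\mu/2$ for large $n$. We claim that
\[
\|\bc^{(t)}-\bc^{(0)}\|\leq r\qquad\mbox{and}\qquad\|e_t\|\leq(1-\eta\mu/2)^t\|e_0\| .
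\]
Suppose this holds up to time $t$. Then $\|J_j-J_0\|\leq\sqrt nBr$ for $j\leq t$, and so
\[
\|\bc^{(t+1)}-\bc^{(0)}\|\leq2\eta\sqrt{2nk}\sum_{j\leq t}\|e_j\|\leq r .
\]
Let $\bar J_t$ be the average of the Jacobian over the segment from $\bc^{(t)}$ to $\bc^{(t+1)}$. Then $e_{t+1}=(I-\eta\bar J_tJ_t^T)e_t$, and $\|\bar J_tJ_t^T-k\bK\|\leq\Delta$ by (\ref{jac}). This proves the claim, and (\ref{th1a}) follows.

In the \emph{second step} we show (\ref{th1b}). Set $\tilde e_t=(I-\eta k\bK)^te_0$ and $\tilde\bc^{(t)}=\bc^{(0)}-\eta\sum_{j<t}J_0^T\tilde e_j$. The sum in (\ref{th1b}) equals $(\Phi(x),0)\cdot(\tilde\bc^{(t)}-\bc^{(0)})$. From
\[
\|e_{t+1}-\tilde e_{t+1}\|\leq(1-\eta\mu)\|e_t-\tilde e_t\|+\eta\Delta\|e_t\|
\]
we get $\sum_t\|e_t-\tilde e_t\|\leq(\Delta/\mu)\sum_t\|e_t\|$. Since $\sum_t\|e_t\|\leq2\|e_0\|/(\eta\mu)$, this implies
\[
\|\bc^{(t)}-\tilde\bc^{(t)}\|\leq\frac{2\|e_0\|}\mu\Big(\sqrt nBr+\sqrt{2nk}\,\frac\Delta\mu\Big)
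=\frac r2\Big(\frac{Br}{\sqrt{2k}}+\frac\Delta\mu\Big).
\]
By (\ref{jac}) and $\|\Phi(x)\|\leq\sqrt{2k}$, the left-hand side of (\ref{th1b}) is at most
\[
2Br^2+\sqrt{2k}\,r\Delta/\mu\leq CB\nu^{19}/k\leq C\nu^{3-4L}\leq1/n .
\]
\eop

\subsection{Proof of Theorem \ref{th2}}

We first define the limit coefficients. Let $\Pi\subset\Rd$ be nonempty and locally finite, let $\by$ be a finitely supported function on $\Pi$, and let $\tau>0$. Then
\begin{align}
\min_{f\in H}\Big\{\sum_{z\in\Pi}(\by(z)-f(z))^2+\tau|f|_x^2\Big\}&=\sup_v\big\{2\langle v,\by\rangle-\|v\|^2-Q(v)/\tau\big\},\label{dual1}\\
\min\big\{|f|_x^2:f\in H,\ f=\by\mbox{ on }\Pi\big\}&=\sup_v\big\{2\langle v,\by\rangle-Q(v)\big\},\label{dual0}
\end{align}
where $v$ ranges over the contrasts supported in $\Pi$. Both are the usual formula for the smallest squared norm of a solution of linear equations in a Hilbert space. For (\ref{dual0}) the equations are $\langle v,f\rangle=\langle v,\by\rangle$. For (\ref{dual1}) they are $\langle v,f+e\rangle=\langle v,\by\rangle$, where $e\in\ell_2(\Pi)$ and $(f,e)$ has squared norm $\tau|f|_x^2+\|e\|^2$.

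The minimizers are unique. For $\by=1_{\{z\}}$ we denote them by $U^\tau_{z,\Pi}$ and $U^0_{z,\Pi}$, respectively. For $0\notin\Pi$ and $\tau\geq0$ set
\[
w^\tau(\Pi)=\big(U^\tau_{z,\Pi}(0)\big)_{z\in\Pi}.
\]
Let $b_\tau(\Pi)\in(0,1]$ and $a(\Pi)>0$ be the values of (\ref{dual1}) and (\ref{dual0}) for the set $\Pi\cup\{0\}$ and $\by=1_{\{0\}}$. By (\ref{dual0}), $1/a(\Pi)$ is the infimum of $Q(v)$ over the contrasts on $\Pi\cup\{0\}$ with $v_0=1$.

Let $h=h_n=n^{-1/s}$. We say that a sequence of finite sets \emph{converges at $x$} to $\Pi=\{z_1,z_2,\dots\}$ if $0<\|z_1\|<\|z_2\|<\dots\to\infty$ and if, for every $l$, the $l$-th nearest point $x_l$ to $x$ satisfies $(x_l-x)/h\to z_l$. We identify the index $l$ with $z_l$ and the index $0$ with the origin, and we extend vectors and matrices by zeros.

\begin{lemma}
\label{le4}
For each $n$ let $x_0=x,x_1,\dots,x_N$, $N\leq n$, be distinct separated points of $[-1,1]^d$, ordered by their distance from $x$. Assume that $\{x_1,\dots,x_N\}$ converges at $x$ to $\Pi$. Let $A\in\{\nu^4,\infty\}$, and let $M^+$ be symmetric matrices such that, uniformly in $v\in\R^{N+1}$,
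\[
v^TM^+v=(1+o(1))\,h^{-1}\,\EXP\Big(\sum_lv_l\phi_A(x_l)\Big)^2 .
\]
Set $M=(M^+_{jl})_{j,l\geq1}$ and $M_0=(M^+_{l0})_{l\geq1}$.

\noindent
\textbf{a)} For $\tau>0$, the matrices $R^+=\tau(M^++\tau I)^{-1}$ and $R=\tau(M+\tau I)^{-1}$ converge strongly as operators on $\ell_2$. We have $R^+_{00}\to b_\tau(\Pi)$ and $(M+\tau I)^{-1}M_0\to w^\tau(\Pi)$ in $\ell_2$. Moreover, $\|w^\tau\|$ is nonincreasing in $\tau$, and for $\tau'\geq\tau$
\begin{equation}
\label{deriv}
b_{\tau'}\geq b_\tau+(1-\tau/\tau')\big(b_\tau-b_\tau^2(1+\|w^\tau\|^2)\big).
\end{equation}
\textbf{b)} We have $\min\{v^TM^+v:v_0=1\}\to1/a(\Pi)$. If vectors $v=(1,-w)$ satisfy $v^TM^+v\to1/a(\Pi)$, then $w\to w^0(\Pi)$ in each coordinate. If the points also converge at some $x'\neq x$, then for each $l$ the entry of $w$ which belongs to the $l$-th nearest point to $x'$ tends to zero.
\end{lemma}

\noindent
\textbf{Proof.} By Lemma \ref{le2} b), every fixed contrast $v$ on $\Pi\cup\{0\}$ satisfies
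\begin{equation}
\label{upper}
v^TM^+v\to Q(v).
\end{equation}
Now let $v$ depend on $n$, and let $v^TM^+v$ be bounded. Then $\|v\|_\infty^2\leq Ch\nu^3$ by (\ref{eig}). For $f\in C_c^\infty$, (\ref{test}) gives
\[
\EXP\Big\{g_{f,x,h}\sum_lv_l\phi_A(x_l)\Big\}=\sum_lv_l\,f\Big(\frac{x_l-x}h\Big)(1+O(h))+O\Big(\frac{n\kappa\|v\|_\infty}h\Big).
\]
The last term is $O(\nu^{-1}\log\nu)$, since $h\geq1/\nu$. The left-hand side is bounded by the Cauchy--Schwarz inequality. Taking for $f$ a narrow bump at $z_l$, we see that each coordinate $v_l$ is bounded. So the right-hand side is $\langle v,f\rangle+o(1)$.

If the points also converge at $x'$, the same argument applies there. Let $v'$ be $v$ indexed by the limit points at $x'$. The Cauchy--Schwarz inequality for $g_{f,x,h}+g_{\tilde f,x',h}$ yields
\begin{equation}
\label{lower}
\big(\langle v,f\rangle+\langle v',\tilde f\rangle\big)^2\leq\big(|f|_x^2+|\tilde f|_{x'}^2\big)\,v^TM^+v+o(1)\qquad(f,\tilde f\in C_c^\infty).
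\end{equation}
With $\tilde f=0$, this needs no assumption at $x'$.

\textbf{a)} Let $\by$ be finitely supported. The maximum of $2\langle v,\by\rangle-\|v\|^2-v^TM^+v/\tau$ is $\by^TR^+\by$, and it is attained at $v=R^+\by$. By (\ref{upper}), its lower limit is at least the value of (\ref{dual1}) for $\Pi\cup\{0\}$. The maximizer satisfies $v^TM^+v\leq\tau\|\by\|^2$, so (\ref{lower}) gives $2\langle v,f\rangle\leq v^TM^+v/\tau+\tau|f|_x^2+o(1)$. Therefore
\[
\by^TR^+\by\leq\|\by-f\|^2+\tau|f|_x^2-\|R^+\by-(\by-f)\|^2+o(1)\qquad(f\in C_c^\infty),
\]
with norms in $\ell_2(\Pi\cup\{0\})$. By Lemma \ref{le1} b) we can let $f$ approach the minimizer $f^*$ in (\ref{dual1}). We conclude that $\by^TR^+\by$ converges to the value of (\ref{dual1}), and that $R^+\by\to\by-f^*$. Since $\|R^+\|\leq1$, the matrices converge strongly to a symmetric operator $\bar R$, and $\bar R_{00}=b_\tau$. The proof for $R$ is the same, with $v_0=0$.

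Take $\by=1_{\{z\}}+w_z^\tau1_{\{0\}}$. Its minimizer on $\Pi\cup\{0\}$ is $U^\tau_{z,\Pi}$, which has residual zero at the origin. Hence $\bar R_{0z}+b_\tau w_z^\tau=0$. By block inversion, column $0$ of $R^+$ is
\[
v=R^+_{00}\cdot\big(1,-(M+\tau I)^{-1}M_0\big).
\]
So $(M+\tau I)^{-1}M_0\to w^\tau$, and the norm of the left-hand side is nonincreasing in $\tau$. This $v$ satisfies $v^TM^+v/\tau=R^+_{00}-\|v\|^2$. Inserting it into the maximum for $\tau'$ and passing to the limit gives (\ref{deriv}).

\textbf{b)} Write $a=a(\Pi)$ and $U=U^0_{0,\Pi\cup\{0\}}$. By (\ref{upper}), the upper limit of the minimum is at most $1/a$. Consider any vectors $v$ with $v_0=1$ and $\limsup v^TM^+v\leq1/a$. Pass to a subsequence along which $v^TM^+v\to p$ and all coordinates of $v$ and $v'$ converge, and keep the names $v$ and $v'$ for the limits.

By (\ref{lower}), the functional $(f,\tilde f)\mapsto\langle v,f\rangle+\langle v',\tilde f\rangle$ has squared norm at most $p\leq1/a$. By Lemma \ref{le1} b), its continuous extension takes the value one at $(U,0)$, and $|U|_x^2=a$. So equality holds in the Cauchy--Schwarz inequality. This means $p=1/a$, $v'=0$ and $\langle v,f\rangle=(U,f)_x/a$.

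Let $z\in\Pi$, and choose $f\in C_c^\infty$ equal to $1_{\{z\}}$ on $\Pi\cup\{0\}$. The function $f-U^0_{z,\Pi}+w_z^0U$ vanishes on $\Pi\cup\{0\}$, so it is orthogonal to $U$. The function $U$ vanishes on $\Pi$, so it is orthogonal to $U^0_{z,\Pi}$. Thus $v_z=(U,f)_x/a=-w_z^0$. The limits do not depend on the subsequence, which completes the proof. \eop

From now on the assumptions of Theorem \ref{th2} are in force. In particular, $\PROB_X$ has no atoms. Let $x$ be an $s$-regular point. Since $nh^s=1$, the point process $\{(X_i-x)/h\}$ converges in distribution to a Poisson process $\Pi_x$ on $T_x$ with intensity $p_x$. For two different regular points the convergence is joint, and the limits are independent. Moreover, $\PROB\{\min_i\|X_i-x\|_\infty<\delta_n\}\leq Cn\delta_n^s\to0$. By (\ref{sep}) and Lemma \ref{le3}, with probability tending to one the points $x,X_1,\dots,X_n$ are separated and satisfy (\ref{entries}). By Skorokhod's representation theorem we may assume, whenever we determine a limit distribution, that the hypotheses of Lemma \ref{le4} hold almost surely for large $n$, with $M^+=(\hat K(x_j,x_l)/h)_{j,l}$.

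In the next two lemmas $\Pi=\Pi_x$, and $dz$ denotes its intensity measure. We use the Mecke equation and the Poincar\'e inequality (Last and Penrose (2017), Theorems 4.1 and 18.7). They state that for measurable $F_1\geq0$ and square integrable $F_2$
\[
\EXP\sum_{z\in\Pi}F_1(z,\Pi)=\int\EXP F_1(z,\Pi\cup\{z\})\,dz,\quad
\Var F_2(\Pi)\leq\int\EXP\big(F_2(\Pi\cup\{z\})-F_2(\Pi)\big)^2dz .
\]
The Mecke equation and translation invariance give, for $\tau\geq0$,
\begin{equation}
\label{Gamma}
\Gamma(\tau):=\EXP\|w^\tau(\Pi)\|^2=\int\EXP\,U^\tau_{z,\Pi\cup\{z\}}(0)^2\,dz=\int\EXP\,U^\tau_{0,\Pi\cup\{0\}}(z)^2\,dz .
\end{equation}
Let $\Pi'$ be an independent Poisson process with intensity measure $\epsilon\,dz$. Then $\Pi\cup\Pi'$ is distributed as $(1+\epsilon)^{-1/s}\Pi$. By (\ref{scale}), we have the following identities in distribution:
\begin{equation}
\label{shrink}
b_\tau(\Pi\cup\Pi')\stackrel{\mathcal D}=b_{(1+\epsilon)^{1/s}\tau}(\Pi),\qquad a(\Pi\cup\Pi')\stackrel{\mathcal D}=(1+\epsilon)^{1/s}a(\Pi).
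\end{equation}

\begin{lemma}
\label{le5}
We have $b_\tau\uparrow1$ as $\tau\to\infty$, and for every $\tau>0$
\[
\Gamma(\tau)\geq\frac{1-\EXP(2b_\tau-1)_+}{4s+8}.
\]
\end{lemma}

\noindent
\textbf{Proof.} As a minimum of nondecreasing affine functions, $b_\tau$ is nondecreasing and continuous in $\tau>0$. The contrast $(1,-1/j,\dots,-1/j)$ in (\ref{dual1}) shows that its limit is at least $1-1/j$ for every $j$.

We may assume $\Gamma(\tau)<\infty$. Using $U=U^\tau_{0,\Pi\cup\{0\}}$ as a trial function, we get for every set $\Sigma$ of additional points
\begin{equation}
\label{add}
0\leq b_\tau(\Pi\cup\Sigma)-b_\tau(\Pi)\leq\min\Big\{1,\sum_{z\in\Sigma}U(z)^2\Big\}.
\end{equation}
Take $\Sigma=\Pi'$. By (\ref{deriv}), (\ref{shrink}) and (\ref{Gamma}),
\[
\big(1-(1+\epsilon)^{-1/s}\big)\,\EXP\big\{b_\tau-b_\tau^2(1+\|w^\tau\|^2)\big\}\leq\epsilon\,\Gamma(\tau).
\]
Letting $\epsilon\to0$ gives $\EXP\{b_\tau(1-b_\tau)\}\leq(s+1)\Gamma(\tau)$. The Poincar\'e inequality and (\ref{add}) with $\Sigma=\{z\}$ give $\Var b_\tau\leq\Gamma(\tau)$. Adding the two bounds, we obtain
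\[
\EXP b_\tau\cdot(1-\EXP b_\tau)\leq(s+2)\Gamma(\tau).
\]
If $\EXP b_\tau\geq1/2$, it follows that $1-\EXP(2b_\tau-1)_+\leq2(1-\EXP b_\tau)\leq(4s+8)\Gamma(\tau)$. Otherwise choose $\tau'>\tau$ with $\EXP b_{\tau'}=1/2$. Then $\Gamma(\tau)\geq\Gamma(\tau')\geq1/(4s+8)$. \eop

\begin{lemma}
\label{le6}
We have $\Gamma(0)\geq\gamma_s$. If $s\geq3$, then $\EXP\{a(\Pi)^2\}\,\EXP\{a(\Pi)^{-2}\}\leq(1-2/s)^{-2}$.
\end{lemma}

\noindent
\textbf{Proof.} Let $s=1$, and identify $T_x$ with $\R$. For contrasts on this line, $Q(v)$ is a constant multiple of $\int(\sum_zv_z1_{\{z>u\}})^2du$. Under the condition $v_0=1$, this is minimized by linear interpolation between the neighbours of the origin on its two sides. The minimizer is $(1,-w^0)$, by the Cauchy--Schwarz argument in the proof of Lemma \ref{le4} b). The distances to the two neighbours are independent and exponential, so each of the two coefficients is uniform on $[0,1]$. Hence $\Gamma(0)=2/3$.

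Now let $s\geq2$. For a locally finite set $\Sigma\not\ni z$ write $a(z|\Sigma)=|U^0_{z,\Sigma\cup\{z\}}|_x^2$. Inequality (\ref{hoelder}) and a rescaled bump function give
\begin{equation}
\label{near}
\frac1{C\dist(z,\Sigma)}\leq a(z|\Sigma)\leq\frac C{\dist(z,\Sigma)} .
\end{equation}
Set $a=a(\Pi)$, $a_z=a(\Pi\cup\{z\})\geq a$, $\ell=\log a$, $\ell_z=\log a_z$ and
\[
p(t)=\int\PROB\{\ell\leq t<\ell_z\}\,dz .
\]
By (\ref{near}), $\EXP a<\infty$, and the distribution function $F$ of $\ell$ satisfies $0<F<1$.

In the \emph{first step of the proof} we show that $\ell$ is concentrated. Let $\psi$ be nondecreasing with a continuous derivative of compact support, and let $B\subset T_x$ be a ball with intensity measure $|B|$. Restricting to the event that $\Pi'$ has exactly one point in $B$, we get from (\ref{shrink}) and monotonicity
\[
\EXP\psi\big(\ell+s^{-1}\log(1+\epsilon)\big)-\EXP\psi(\ell)\geq\epsilon\,e^{-\epsilon|B|}\int_B\EXP\{\psi(\ell_z)-\psi(\ell)\}\,dz .
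\]
Divide by $\epsilon$, let $\epsilon\to0$, and then let $B\uparrow T_x$. This gives $\EXP\psi'(\ell)\geq s\int\psi'(t)p(t)\,dt$. So, as measures,
\begin{equation}
\label{russo}
s\,p(t)\,dt\leq dF(t).
\end{equation}
The Poincar\'e inequality for $1_{\{\ell>t\}}$ reads $F(t)(1-F(t))\leq p(t)$. Hence the nondecreasing function $\log(F/(1-F))$ has derivative at least $s$ almost everywhere. Consequently $\ell$ is distributed as $\varphi(\Lambda)$, where $\Lambda$ has the standard logistic distribution and $\varphi$ is nondecreasing with Lipschitz constant $1/s$.

For $s\geq3$ and an independent copy $\Lambda'$ we conclude
\[
\EXP a^2\cdot\EXP a^{-2}=\EXP\cosh\big(2\varphi(\Lambda)-2\varphi(\Lambda')\big)\leq\EXP\cosh\frac{2(\Lambda-\Lambda')}s=\Big(\frac{2\pi/s}{\sin(2\pi/s)}\Big)^2 .
\]
Since $\sin(\pi u)\geq\pi u(1-u)$ on $[0,1]$, this proves the second assertion. For the first one we may assume $\Gamma(0)<\infty$.

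In the \emph{second step} we show that equality holds in (\ref{russo}). For $z\notin\Pi$ abbreviate $U_z=U^0_{z,\Pi\cup\{z\}}$. Since $U_0$ is orthogonal to every function which vanishes on $\Pi\cup\{0\}$,
\begin{equation}
\label{pyth}
a(\Pi\cup\Sigma)-a=\min\big\{|f|_x^2:f=0\mbox{ on }\Pi\cup\{0\},\ f=U_0\mbox{ on }\Sigma\big\}.
\end{equation}
In particular $a_z-a=U_0(z)^2\,a(z|\Pi\cup\{0\})$. By (\ref{russo}),
\begin{equation}
\label{jumps}
\int\EXP\{a_z-a\}\,dz=\int e^tp(t)\,dt\leq\frac{\EXP a}s .
\end{equation}
Couple the processes $\Pi'=\Pi'_\epsilon$ so that they increase with $\epsilon\in(0,1]$. Let $r_\epsilon(z)$ be the distance from $z$ to $(\Pi\cup\{0\}\cup\Pi'_\epsilon)\setminus\{z\}$. Then
\begin{equation}
\label{domin}
\int\EXP\{U_0(z)^2/r_1(z)\}\,dz<\infty .
\end{equation}
Indeed, the integral with $\dist(z,\Pi\cup\{0\})$ in place of $r_1(z)$ is finite by (\ref{near}) and (\ref{jumps}). The integral with $\dist(z,\Pi'_1)$ equals $\Gamma(0)\,\EXP\{1/\dist(0,\Pi'_1)\}$, which is finite because $s\geq2$.

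We bound (\ref{pyth}) for $\Sigma=\Pi'$ with the trial function $\sum_{z\in\Pi'}U_0(z)\chi_z$. If $z$ is the only point of $\Pi'$ in the ball $B$, we take $\chi_z=U^0_{z,\Pi\cup\{0\}\cup\Pi'}$. For all other $z$ we take a fixed bump function, translated to have the value one at $z$ and scaled to radius $r_\epsilon(z)/3$. These bumps have disjoint supports, and Lemma \ref{le1} a) extends to their infinite sum by weak convergence. For $\eta>0$, the Mecke equation for $\Pi'$ and (\ref{shrink}) give
\begin{align*}
\frac{(1+\epsilon)^{1/s}-1}{\epsilon}\,\EXP a
&\leq(1+\eta)\int_B\EXP\big\{U_0(z)^2\,a(z|\Pi\cup\{0\}\cup\Pi')\big\}\,dz\\
&\quad+C(1+1/\eta)\int\EXP\Big\{\frac{U_0(z)^2}{r_\epsilon(z)}\big(1_{\{z\notin B\}}+1_{\{\Pi'\cap B\neq\emptyset\}}\big)\Big\}\,dz .
\end{align*}
As $\epsilon\downarrow0$, the set $\Pi'$ eventually avoids every bounded set. So Lemma \ref{le1} b) implies $a(z|\Pi\cup\{0\}\cup\Pi')\to a(z|\Pi\cup\{0\})$. By (\ref{near}) and (\ref{domin}), dominated convergence applies. Let $\epsilon\downarrow0$, then $B\uparrow T_x$, and then $\eta\downarrow0$. We find that equality holds in (\ref{jumps}). Thus the nonnegative measure $dF(t)-s\,p(t)\,dt$ gives the function $e^t$ integral zero, and so it vanishes. With $J_z=\ell_z-\ell$ we obtain
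\[
\int\EXP J_z\,dz=\int p(t)\,dt=\frac1s .
\]

In the \emph{third step} we bound the second moment of the jumps $J_z$. For $u>0$, splitting the integral at $t=\varphi(0)-u/2$ gives
\[
\int\EXP(J_z-u)_+\,dz\leq\int\min\{p(t),p(t+u)\}\,dt\leq\frac{\PROB\{|\ell-\varphi(0)|\geq u/2\}}s\leq\frac2{s(1+e^{su/2})}.
\]
Since $J^2=2\int_0^\infty(J-u)_+\,du$ for $J\geq0$, it follows that $\int\EXP J_z^2\,dz\leq8\log(2)/s^2\leq6/s^2$.

In the \emph{fourth step} we compare the jumps with the coefficients. Let $K_\Pi$ be the reproducing kernel of the space of all $f\in H$ which vanish on $\Pi$. Then $U_z=K_\Pi(\cdot,z)/K_\Pi(z,z)$, $1/a=K_\Pi(0,0)$ and $1/a_z=K_\Pi(0,0)-K_\Pi(0,z)^2/K_\Pi(z,z)$. Hence
\[
\frac{U_0(z)^2+U_z(0)^2}2\geq U_0(z)U_z(0)=1-e^{-J_z}\geq\frac{J_z}{1+J_z}.
\]
By (\ref{Gamma}) and the Cauchy--Schwarz inequality,
\[
\Gamma(0)\geq\frac{\big(\int\EXP J_z\,dz\big)^2}{\int\EXP\{J_z+J_z^2\}\,dz}\geq\frac{s^{-2}}{s^{-1}+6s^{-2}}=\frac1{s+6}.
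\]
\eop

\noindent
\textbf{Proof of Theorem \ref{th2}.} Set
\[
\tau_n=\frac{n^{1+1/s}}{2\lambda_nk_nt_n}.
\]
It suffices to prove the assertions along subsequences on which $\tau_n\to\tau\in[0,\infty]$. In part b) we have $\tau=0$. Because of (\ref{sep}) and $\PROB\{\max_i|Y_i|>n^2\}\leq\EXP Y^2/n^3$, inequality (\ref{th1b}) holds with probability tending to one. Write $w(x)=w^{(t_n)}(x)$, $\varepsilon_i=Y_i-m(X_i)$ and $\varsigma^2(x)=\Var(Y|X=x)$. With $M=\bK/h$ and $M_0=\bk(x)/h$, definition (\ref{weights}) becomes
\[
w(x)=\Big(I-\Big(I-\frac M{\tau_nt_n}\Big)^{t_n}\Big)M^{-1}M_0 .
\]
The eigenvalues of $M$ are at most $\tau_nt_n$. Note also that $\tau_nt_n\geq2n$ by (\ref{par}).

In the \emph{first step of the proof} we let $\tau<\infty$ and show the following for regular points $x\neq x'$. The entries of $w(x)$, ordered by the distance of $X_i$ from $x$, converge in finite-dimensional distribution to a function $W_x$ of $\Pi_x$ with $\|W_x\|\geq\|w^\tau(\Pi_x)\|$. The convergence is joint with that at $x'$. For each $l$, the entry of $w(x)$ which belongs to the $l$-th nearest neighbour of $x'$ tends to zero in probability.

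Let $\tau=0$ and $v=(1,-w(x))$. Let $\mu_j$ be the eigenvalues of $M$, let $u_j$ be the coordinates of $M_0$ in an orthonormal eigenbasis, and let $p_n$ be the minimum in Lemma \ref{le4} b). Then
\begin{align*}
v^TM^+v&=p_n+\sum_j\Big(1-\frac{\mu_j}{\tau_nt_n}\Big)^{2t_n}\frac{u_j^2}{\mu_j}
\leq p_n+\sum_j\frac{\tau_n}{\tau_n+\mu_j}\,\frac{u_j^2}{\mu_j}\\
&=\min_{\tilde v=(1,-\tilde w)}\big\{\tilde v^TM^+\tilde v+\tau_n\|\tilde w\|^2\big\}.
\end{align*}
By (\ref{upper}), the upper limit of the right-hand side is at most $1/a(\Pi_x)$. So Lemma \ref{le4} b) gives the claim with $W_x=w^0(\Pi_x)$.

Let $0<\tau<\infty$. Then $t_n\to\infty$, and $w(x)=q_n(M)(M+\tau I)^{-1}M_0$ with
\[
q_n(\mu)=\Big(1-\Big(1-\frac\mu{\tau_nt_n}\Big)^{t_n}\Big)\Big(1+\frac\tau\mu\Big).
\]
Set $q(\mu)=(1-e^{-\mu/\tau})(1+\tau/\mu)\geq1$. Since $0\leq e^{-u}-(1-u/t)^t\leq u^2e^{-u}/t$ for $0\leq u\leq t$, we have $q_n-q\to0$ uniformly on $(0,\tau_nt_n]$. The function $q$ extends continuously to $[0,\infty]$, so $q(M)$ is a continuous function of $R=\tau(M+\tau I)^{-1}$. Strong convergence of uniformly bounded symmetric operators is preserved by continuous functions. By Lemma \ref{le4} a), $w(x)$ therefore converges in $\ell_2$, and its limit has norm at least $\|w^\tau(\Pi_x)\|$. The ranks of the neighbours of $x'$ in the ordering from $x$ tend to infinity, so their entries tend to zero.

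In the \emph{second step} we show for $\tau<\infty$ that for every number $u<\int\varsigma^2(x)\,\EXP\|W_x\|^2\,\PROB_X(dx)$
\begin{equation}
\label{step2}
\PROB\Big\{\int|m_n(x)-m(x)|^2\,\PROB_X(dx)>u\Big\}\to1 .
\end{equation}
Fix $N\in\N$ and $B>0$. Set $\psi(t)=\min\{t^2,B\}$ and $e(x)=\sum_iw_i(x)Y_i-m(x)$. If (\ref{th1b}) holds, the $L_2$ error is at least $\int\psi(e)\,d\PROB_X-2\sqrt B/n$.

Let $\mathcal N(x)$ contain the indices of the $N$ nearest neighbours of $x$. Let $\pi_x$ be the conditional law of $Y-m(X)$ given $X=x$, and measure distances between laws in the bounded Lipschitz metric. Apply the Lebesgue--Besicovitch differentiation theorem to the distances of $\pi_y$ from the members of a countable dense set. It shows that $\PROB_X$-almost every $x$ is a Lebesgue point of $y\mapsto\pi_y$. For such a regular $x$, the expected number of $X_i$ within distance $Ch$ of $x$ for which $\pi_{X_i}$ lies outside a fixed neighbourhood of $\pi_x$ tends to zero. Hence $\pi_{X_i}\to\pi_x$ in probability for $i\in\mathcal N(x)$. In particular, these $\varepsilon_i$ are bounded in probability. Below, $x\neq x'$ are points of this kind.

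Let $\mathcal G_x$ be generated by the design, by $\bc^{(0)}$ and by the $\varepsilon_i$ with $i\notin\mathcal N(x)$. Set
\[
Z(x)=\psi(e(x))-\EXP\{\psi(e(x))\,|\,\mathcal G_x\}.
\]
Let $Z^\circ(x')$ arise from $Z(x')$ by replacing $\varepsilon_i$ with zero for $i\in\mathcal N(x)$. It is $\mathcal G_x$-measurable, so $\EXP\{Z(x)Z^\circ(x')\}=0$. By the first step,
\[
|Z(x')-Z^\circ(x')|\leq4\sqrt B\sum_{i\in\mathcal N(x)}|w_i(x')|\,|\varepsilon_i|=o_{\PROB}(1).
\]
Since $|Z|$ and $|Z^\circ|$ are bounded by $B$, we get $\EXP\{Z(x)Z(x')\}\to0$. By dominated convergence, $\int Z\,d\PROB_X\to0$ in $L_2$.

For $w\in\R^N$ and laws $\pi_1,\dots,\pi_N$ set
\[
\Psi(w,\pi_1,\dots,\pi_N)=\inf_{b\in\R}\int\psi\Big(b+\sum_{l=1}^Nw_lt_l\Big)\pi_1(dt_1)\cdots\pi_N(dt_N).
\]
This function is bounded and continuous, because the translates of $\psi$ are uniformly bounded and uniformly Lipschitz. Let $\Psi_n(x)$ be its value at $w_i(x)$ and $\pi_{X_i}$, $i\in\mathcal N(x)$. Then $\EXP\{\psi(e(x))|\mathcal G_x\}\geq\Psi_n(x)$. By the first step, $\Psi_n(x)$ converges in distribution to $\Psi_\infty(x)=\Psi((W_{x,l})_{l\leq N},\pi_x,\dots,\pi_x)$, and the limits at $x$ and $x'$ are independent. Computing the first two moments, we obtain
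\[
\int\Psi_n(x)\,\PROB_X(dx)\to\int\EXP\Psi_\infty(x)\,\PROB_X(dx)\quad\mbox{in }L_2 .
\]
For a square integrable random variable $\xi$ we have $\inf_b\EXP\min\{(b+\xi)^2,B\}\uparrow\Var\xi$ as $B\to\infty$. Indeed, by Fatou's lemma near minimizers $b$ stay bounded, and a second application of Fatou's lemma gives the limit. So $\Psi_\infty(x)\uparrow\varsigma^2(x)\sum_{l\leq N}W_{x,l}^2$. Letting $B\to\infty$ and then $N\to\infty$ proves (\ref{step2}).

In the \emph{third step} we show for $0<\tau<\infty$
\begin{equation}
\label{step3}
F_n(\bc^{(t_n)})\geq\int\varsigma^2(x)\,\EXP(2b_\tau(\Pi_x)-1)_+\,\PROB_X(dx)-o_{\PROB}(1).
\end{equation}
Set $\bV=(I-M/(\tau_nt_n))^{2t_n}$, $\mathbf m=(m(X_i))_i$ and $\varepsilon=(\varepsilon_i)_i$. We have $0\leq\bV\leq I$, and (\ref{th1b}) gives
\begin{equation}
\label{train}
F_n(\bc^{(t_n)})=\frac1n(\mathbf m+\varepsilon)^T\bV(\mathbf m+\varepsilon)+o_{\PROB}(1).
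\end{equation}
Condition on the design and on $\bc^{(0)}$. The term $\mathbf m^T\bV\mathbf m$ is nonnegative. The conditional second moment of $\mathbf m^T\bV\varepsilon/n$ is at most $\max_i\varsigma^2(X_i)\cdot\|\mathbf m\|^2/n^2=o_{\PROB}(1)$. For bounded noise, the conditional variance of $\varepsilon^T\bV\varepsilon/n$ is at most $C\operatorname{tr}(\bV^2)/n^2\leq C/n$. General noise is approximated in $L_2$ by its conditionally centered truncations, and the resulting error is small uniformly in $n$ because $\|\bV\|\leq1$. Hence
\[
F_n(\bc^{(t_n)})\geq\frac1n\sum_i\varsigma^2(X_i)\bV_{ii}-o_{\PROB}(1).
\]
From $e^{-2u}\geq2/(1+u)-1$ for $u\geq0$ we get $\bV_{ii}\geq(2R_{ii}-1)_+-o(1)$, uniformly in $i$. Now condition on $X_1=x$ and $X_2=x'$, and apply Lemma \ref{le4} a) with each of these two points as $x_0$ and with the other $n-1$ design points. It shows that $(R_{11},R_{22})$ converges in distribution to the independent pair $(b_\tau(\Pi_x),b_\tau(\Pi_{x'}))$. For bounded $\varsigma^2$, the first two moments of $n^{-1}\sum_i\varsigma^2(X_i)(2R_{ii}-1)_+$ now give (\ref{step3}). The general case follows by truncating $\varsigma^2$.

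In the \emph{fourth step} we finish the proof. If $\tau=0$, then (\ref{step2}) and Lemma \ref{le6} give b). They also give a), because $\gamma_s\geq1/(4s+8)$ and $F_n\geq0$. If $0<\tau<\infty$, then a) follows from (\ref{step2}), Lemma \ref{le5} and (\ref{step3}), since $\int\varsigma^2\,d\PROB_X=F^*$.

Finally let $\tau=\infty$. The quadratic form in (\ref{train}) can only decrease if the number of steps is increased to $\lceil\tau_nt_n/\tau'\rceil$, where $\tau'\in(0,\infty)$ is fixed. So (\ref{step3}) holds with every such $\tau'$ in place of $\tau$. Since $b_{\tau'}\uparrow1$, we get $F_n(\bc^{(t_n)})\geq F^*-o_{\PROB}(1)$, and a) holds in this case, too. \eop

\subsection{Proof of Theorem \ref{th3}}

Let $X_0$ be an independent copy of $X$. Given the design, project $\phi_\infty(X_0)$ onto the span of $\phi_\infty(X_1),\dots,\phi_\infty(X_n)$ in the $L_2$ space of $\theta$. Let $\bar w\in\R^n$ be the vector of coefficients, let $P_n$ be the squared norm of the residual, and set $V_n=\EXP\|\bar w\|^2$.

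In the \emph{first step of the proof} we show $\liminf_nV_n\leq1/(s-2)$. Let $r_n=\min_{1\leq i\leq n}\|X_i-X_0\|_\infty$. Parts a) and c) of Lemma \ref{le2} with $A=\infty$ give $r_n/C\leq P_n\leq Cr_n$. We have $\PROB\{r_n\leq uh\}\leq Cu^s$ and $\PROB\{r_n>uh\}\leq e^{-u^s/C}$. Since $s\geq3$, the variables $(P_n/h)^{\pm2}$ are uniformly integrable. For almost all $x$ in the support, $\Omega_x=[-1,1]^d$, and $T_x$ and $p_x$ do not depend on $x$. So Lemma \ref{le4} b) shows that $P_n/h\to1/a$ in distribution, where $a=a(\Pi_x)$. Hence
\[
\alpha_n:=\EXP P_n^{-2}\sim n^{2/s}\,\EXP a^2\qquad\mbox{and}\qquad\beta_n:=\EXP P_n^2\sim n^{-2/s}\,\EXP a^{-2}.
\]

Project $\phi_\infty(X_0)$ and $\phi_\infty(X_n)$ onto the span of $\phi_\infty(X_1),\dots,\phi_\infty(X_{n-1})$. Let $p$ and $p'$ be the squared norms of the two residuals, and let $\rho$ be the cosine of the angle between them. Then
\[
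P_{n-1}=p,\qquad P_n=p(1-\rho^2),\qquad\bar w_n^2=\rho^2p/p' .
\]
Set $g=p\sqrt{1-\rho^2}$ and $g'=p'\sqrt{1-\rho^2}$. Direct computation gives
\[
2\rho^2g^2\leq P_{n-1}^2-P_n^2\qquad\mbox{and}\qquad2\rho^2/g^2\leq P_n^{-2}-P_{n-1}^{-2}.
\]
The pairs $(\rho,g)$ and $(\rho,g')$ have the same law. By exchangeability and the Cauchy--Schwarz inequality,
\[
\frac{V_n}n=\EXP\{\rho^2g/g'\}\leq\frac12\sqrt{(\beta_{n-1}-\beta_n)(\alpha_n-\alpha_{n-1})}.
\]
For $u>0$, sum over $N<n\leq e^uN$ and apply the Cauchy--Schwarz inequality once more. Both resulting sums telescope. As $N\to\infty$ we obtain
\[
u\cdot\liminf_nV_n\leq\sqrt{\EXP a^2\cdot\EXP a^{-2}}\,\sinh(u/s).
\]
Now divide by $u$, let $u\to0$, and use Lemma \ref{le6}.

In the \emph{second step} we pass to the network. Let $E_n$ be the event that $X_1,\dots,X_n$ have pairwise distances at least $1/n$ in the maximum norm and satisfy (\ref{entries}). Its complement has probability at most $Cn^{2-s}+1/n$. Let $\bK_\infty$ and $\bk_\infty$ be defined like $\bK$ and $\bk$, but with the kernel $\EXP\{\phi_\infty(x)\phi_\infty(y)\}$. On $E_n$, the smallest eigenvalue of $\bK_\infty$ is at least $1/(Cn^2)$ by (\ref{eig}), and $\|\bK-\bK_\infty\|\leq Cn^{-3}\log n$ by (\ref{entries}) and Lemma \ref{le2} a). So $\|\bK^{-1}\|\leq Cn^2$. Also
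\[
\EXP\|\bk(X_0)-\bk_\infty(X_0)\|^2\leq Cn\big(n^{-8}(\log n)^2+1/k_n\big).
\]
Together with
\[
\bK^{-1}\bk(X_0)-\bar w=\bK^{-1}\big(\bk(X_0)-\bk_\infty(X_0)-(\bK-\bK_\infty)\bar w\big),
\]
these bounds give
\[
\EXP\{1_{E_n}\|\bK^{-1}\bk(X_0)-\bar w\|^2\}\leq Cn^{-2}(\log n)^2(1+V_n).
\]
By (\ref{weights}), $\|w^{(t_n)}(x)\|\leq\|\bK^{-1}\bk(x)\|$. The $Y_i$ are random signs which are independent of each other, of the design and of $\bc^{(0)}$. So the conditional second moment of $\sum_iw_i^{(t_n)}(x)Y_i$ is $\|w^{(t_n)}(x)\|^2$. Since $m=0$ and (\ref{th1b}) holds on $E_n$, the assertion follows from the first step. \eop

\section*{References}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barron, A.~R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory} 39, 930--945.
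\item Belkin, M., Rakhlin, A., and Tsybakov, A.~B. (2019). Does data interpolation contradict statistical optimality? \emph{AISTATS 2019}.
\item Bollob\'as, B., and Thomason, A. (1987). Threshold functions. \emph{Combinatorica} 7, 35--38.
\item Buchholz, S. (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. \emph{COLT 2022}.
\item Chizat, L., Oyallon, E., and Bach, F. (2019). On lazy training in differentiable programming. \emph{NeurIPS 2019}.
\item Drews, S., and Kohler, M. (2022). On the universal consistency of an over-parametrized deep neural network estimate learned by gradient descent. Preprint, TU Darmstadt.
\item Du, S.~S., Zhai, X., P\'oczos, B., and Singh, A. (2019). Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR 2019}.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
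\item Haas, M., Holzm\"uller, D., von Luxburg, U., and Steinwart, I. (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS 2023}. arXiv:2305.14077.
\item Ito, Y. (1991). Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory. \emph{Neural Networks} 4, 385--394.
\item Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS 2018}.
\item Karhadkar, K., Sietsema, A., Needell, D., and Mont\'ufar, G. (2026). Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
\item Kohler, M. (2024). On the rate of convergence of an over-parametrized deep neural network regression estimate learned by gradient descent. Preprint, TU Darmstadt.
\item Kohler, M., and Krzy\.zak, A. (2021). Over-parametrized deep neural networks minimizing the empirical risk do not generalize well. \emph{Bernoulli} 27, 2564--2597. Statements and parameters are quoted from the preprint of December 2019, arXiv:1912.03925.
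\item Lai, J., Xu, M., Chen, R., and Lin, Q. (2023). Generalization ability of wide neural networks on $\R$. arXiv:2302.05933.
\item Last, G., and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Li, Y., Zhang, H., and Lin, Q. (2023). Kernel interpolation generalizes poorly. arXiv:2303.15809.
\item Mallinar, N., Simon, J.~B., Abedsoltan, A., Pandit, P., Belkin, M., and Nakkiran, P. (2022). Benign, tempered, or catastrophic: A taxonomy of overfitting. arXiv:2207.06569.
\item Matheron, G. (1973). The intrinsic random functions and their applications. \emph{Advances in Applied Probability} 5, 439--468.
\item Rakhlin, A., and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT 2019}. arXiv:1812.11167.
\item Russo, L. (1981). On the critical percolation probabilities. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 56, 229--237.
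\end{list}
}

\end{document}
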